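# Short Proofs for Constraint Satisfaction Algorithms in Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the main guarantees of Soni, Singh and Wellman for computing approximate equilibria on arbitrary graphs. For their repeated-game algorithm, PureProp-R, correctness of the output needs no discretization estimate, no defend strategy and no case analysis. Existence of an output follows from one union bound, which also proves their theorem on Bayes-Nash equilibria. Both results hold on much coarser grids than originally stated. The repeated-game theorem is false as printed. After one threshold in the algorithm is corrected, we prove its full conclusion.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]; F.2 [Analysis of Algorithms]

**General Terms:** Algorithms, Theory

**Keywords:** graphical games, repeated games, discretization

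## 1. INTRODUCTION

In a graphical game, a player's payoff depends only on the actions taken in its neighborhood. Kearns et al. [6] searched for approximate equilibria of such games among strategies whose probabilities are multiples of a parameter $\tau$. Singh et al. [11] extended the method to private types. Soni, Singh and Wellman [12] (hereafter SSW) cast the search as a constraint satisfaction problem (CSP) and carried it over to repeated games. Ortiz [9] later showed, by a deliberately elementary algebraic argument, that much coarser grids suffice in one-shot games of complete information.

Let $k$ bound the size of a neighborhood and $d$ the number of actions. SSW give two principal guarantees.

- **Their Theorem 4.** With discrete types and $\tau\le \epsilon/(d^k\,4k\log k)$, the algorithm PureProp returns an $\epsilon$-Bayes-Nash equilibrium ($\epsilon$-BNE).
- **Their Theorem 11.** With $\tau=\epsilon/(d^k\,2k\log k)$, the algorithm PureProp-R returns a profile that can be established as an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of the repeated game with average payoffs.

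The first is deduced from [11]. The second is the goal of their longest argument and is our main subject. Its proof, the only one we know of, starts from an inductive estimate for products of probabilities (their Lemma 8). It derives estimates for payoffs and minmax payoffs (Lemmas 9 and 10), and then treats two cases with different punishments. Ortiz's bounds could replace the first two steps, but would leave the others in place.

In this paper we (1) remove all three estimates and the case distinction from that argument, (2) prove that a profile is in fact returned, which that argument does not address, (3) obtain their Theorem 4 from the same short rounding step, and (4) show by examples that the threshold in PureProp-R has to be corrected.

The simplification comes from never comparing the minmax payoff on the grid with the true minmax or maxmin payoff. Pure actions lie on the grid, so a deviator gains nothing by leaving it. A rounded equilibrium also lies on the grid, so it is itself one of the available punishments.

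The only outside result needed for the two guarantees is Nash's theorem [8], which SSW also assume: *every game with finitely many players and actions has a mixed-strategy equilibrium.* We treat one-shot games first, then repeated games, and finish with the examples.

## 2. ONE-SHOT GAMES

### 2.1 Graphical Games

There are $n$ players, placed at the nodes of an undirected graph. Player $i$ has at most $d$ actions. Its neighborhood $\mathcal N^i$ includes $i$ and has at most $k$ members. Its private type $t_i$ is drawn from a finite set, independently of the other types. Its payoff $u_i(\mathbf a\mid t_i)$ depends only on $t_i$ and the actions in $\mathcal N^i$. As in SSW, payoffs lie in $[-1,1]$. Complete information means one type per player.

A strategy $\sigma_i$ gives a distribution $\sigma_i(\cdot\mid t_i)$ over actions for each type. Players randomize independently, and $u_i$ is extended to strategies by taking expectations. A profile $\sigma$ is an $\epsilon$-BNE if every player $i$ satisfies

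$$u_i(b,\sigma_{-i}\mid t_i)\le u_i(\sigma\mid t_i)+\epsilon\qquad\text{for all types } t_i\text{ and actions } b. \tag{1}$$

A *grid strategy* is one whose probabilities are multiples of $\tau$. Since probabilities sum to one, $\tau=1/m$ for an integer $m$. Pure actions are on the grid, so by linearity (1) is unchanged if $b$ ranges over grid strategies or over all mixed strategies.

Throughout, put

$$\gamma=2(k-1)(d-1)\tau .$$

The formulas of SSW presuppose $k\ge2$. Since $k-1\le k\log k$ (in base $e$ or $2$) and $d-1<d^k$,

$$\tau\le\frac{\epsilon}{d^k\,2k\log k}\quad\Longrightarrow\quad\gamma<\epsilon. \tag{2}$$

### 2.2 The Game-CSP

The game-CSP has a variable for each player $i$, whose values are the grid profiles of $\mathcal N^i$. Binary constraints make adjacent variables agree on the players they share. Each variable also has a unary constraint, which for PureProp is (1).

Both algorithms first delete the values that violate a unary constraint (node consistency). They then repeatedly delete any value that has no compatible value at some adjacent variable (arc consistency). Finally they run a backtracking search, for one solution or for all.

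**Lemma 1** *For any unary constraints, the search finds exactly the global grid profiles that satisfy all of them.*

**Proof** In a solution, every variable that mentions player $j$ gives $j$ the same strategy as $j$'s own variable does. So the solutions are exactly the stated profiles. Node consistency deletes no value of a solution. Neither does arc consistency, since the first such value to be deleted would still have been compatible with the rest of that solution. The domains are finite and backtracking is exhaustive. □

The same proof applies to any finite strategy sets.

### 2.3 Computing Mixed Strategy Approximate Equilibria

#### 2.3.1 Discrete Types

A mixed strategy turns a uniform random number into an action. We round the random number.

**Theorem 2** *Every graphical game with discrete types has a $\gamma$-BNE on the grid. Hence PureProp returns an $\epsilon$-BNE whenever $\gamma\le\epsilon$.*

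**Proof** Nash's theorem, applied with one player for each pair $(i,t_i)$, gives an exact BNE $\sigma^*$. For each $j$ and $t_j$, cut $[0,1)$ into consecutive half-open intervals, one for each action $a$, of lengths $\sigma_j^*(a\mid t_j)$. Separately, divide $[0,1)$ into $m$ equal cells.

Let each player $j$ draw its type and an independent uniform $x_j\in[0,1)$. Let $X_j$ be the action whose interval contains $x_j$. Let $Y_j$ be the action whose interval contains the midpoint of the cell of $x_j$. Then $X_j$ follows $\sigma_j^*$. The $m$ midpoints are equally likely, so $Y_j$ follows a grid strategy $\sigma_j$.

The two actions differ only if one of the at most $d-1$ cut points separates $x_j$ from its midpoint. A given cut point can do so only for $x_j$ in one half of one cell. Thus

$$\Pr(X_j\ne Y_j)\le (d-1)\tau/2 .$$

Fix $i$, $t_i$, an action $a$ with $\sigma_i(a\mid t_i)>0$, and any action $b$. Put $h(\cdot)=u_i(b,\cdot\mid t_i)-u_i(a,\cdot\mid t_i)$. The interval of $a$ is nonempty, so $a$ is a best response to $\sigma^*_{-i}$ and $\mathbb E\,h(X_{-i})\le0$. The function $h$ takes values in $[-2,2]$ and depends on at most $k-1$ players. By the union bound,

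$$\mathbb E\,h(Y_{-i})\le \mathbb E\,h(X_{-i})+4(k-1)\frac{(d-1)\tau}{2}\le\gamma. \tag{3}$$

Averaging over $a$ shows that $\sigma$ is a $\gamma$-BNE. Lemma 1 gives the claim about PureProp. □

By (2), this contains Theorem 4 of SSW.

#### 2.3.2 Continuous Types

This subsection is not used later. Theorem 5 of SSW concerns types drawn from intervals, with densities at most $\rho$. Its single crossing assumption serves to supply a pure BNE with at most $d-1$ thresholds per player [1].

Given such a BNE, divide each type interval into cells of length $\tau$, the last possibly shorter. Let each type play the action of its cell's midpoint. A player's action then changes with probability at most $(d-1)\rho\tau/2$. By the argument for (3), a type whose action is unchanged gains at most $\rho\gamma$ by deviating. Any other type gains at most $2$. The expected gain is therefore at most $(2k-1)(d-1)\rho\tau$, which is below $\epsilon$ for their choice $\tau\le\epsilon/(4dk\rho)$.

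This bound averages over the player's own type. A bound for every type needs a further assumption. For instance, if two actions pay $0$ and $\operatorname{sign}(t_i-\theta)$, with $\theta$ inside a cell, then any strategy constant on that cell leaves some types a gain of $1$.

#### 2.3.3 Connection with Other Proofs

The order of magnitude $m=O(kd/\epsilon)$ is due to Ortiz [9], who proved it for complete information and suggested that it might extend to the models of [11, 12]. Coupling through a common uniform variable is standard, as is controlling payoffs by total variation distance (see, e.g., [3]). Hajiaghayi and Shin [4, Lemma 6.3] use midpoint quantiles to discretize price distributions.

In our setting these devices replace the algebra on products of probabilities. They also make it automatic that the rounded probabilities sum to one and that no new action enters the support.

## 3. REPEATED GAMES

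A complete information graphical game is now played in rounds $t=0,1,2,\dots$, and past play is public. A player's payoff is the limit of its expected average over the first $T$ rounds. If a deviation leaves this limit undefined, we credit the deviator with the upper limit.

A stage profile $\sigma$ is *established as an $\eta$-NE* if the repeated game has an $\eta$-NE whose play follows $\sigma$. What following means depends on what the players see.

- If mixed actions are seen, $\sigma$ is played in every round. The proof of SSW tacitly works in this setting, since it punishes any departure from $\sigma$.
- If only realized actions are seen, play cycles through pure profiles with frequencies exactly $\sigma$.

In both settings the equilibrium payoff is $u(\sigma)$. Our proof covers them together.

### 3.1 The Game-CSP for Repeated Games

The minmax payoff of player $i$ in the discretized game is

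$$w_i=\min_{\alpha\text{ on the grid}}\ \max_{b}\ u_i(b,\alpha), \tag{4}$$

where $\alpha$ is a profile of the other members of $\mathcal N^i$ and $b$ is an action of $i$. A minimizer $\alpha^i$ is the attack profile that PureProp-R already computes. By linearity, $\alpha^i$ holds *every* mixed strategy of $i$ to at most $w_i$.

For a slack $\eta\ge0$, we run PureProp-R with the unary constraints

$$u_i(\sigma)>w_i-\eta. \tag{5}$$

The constraint described in Section 3.1 of SSW is the case $\eta=0$. Our correction is to take $\eta=\epsilon$. This may be what they intended, since the caption of their Figure 3 speaks of $\epsilon$-enforceable profiles.

### 3.2 Computing Mixed Strategy ε-NE

Part (a) below uses the classical trigger strategies of the folk theorem [10, Chapter 8], which Littman and Stone [7] made algorithmic. We give the argument in full.

**Theorem 3** *Consider any repeated graphical game with average payoffs, any grid, and any $\eta\ge0$.*

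*(a) Every grid profile $\sigma$ with $u_i(\sigma)\ge w_i-\eta$ for all $i$ can be established as an $\eta$-NE.*

*(b) If $\eta>\gamma$, some grid profile satisfies (5) for all $i$.*

*In particular, with $\eta=\epsilon$ and $\tau\le\epsilon/(d^k\,2k\log k)$, PureProp-R returns a profile, and every profile it can return can be established as an $\epsilon$-NE.*

**Proof** (a) First fix a plan of play with some period $L$. If mixed actions are seen, the plan is to play $\sigma$, and $L=1$. Otherwise write each $\sigma_j$ as the uniform distribution on a list of $m$ actions, with repetitions. In round $t$, player $j$ plays the entry indexed by the $j$th lowest base-$m$ digit of $t$. This plan has period $L=m^n$ and frequencies exactly $\sigma$.

All players follow the plan until someone departs from it. If $i$ is the first to do so, with ties broken by index, its neighbors play $\alpha^i$ forever after.

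Let $i$ alone use an arbitrary strategy. Over the first $T$ rounds, sum the excess of its stage payoff over $u_i(\sigma)$, evaluating $u_i$ at the profile that is seen.

- Periods completed before any departure contribute $0$.
- The remaining rounds up to and including the first departure, or up to the horizon, number at most $L$. They contribute at most $2L$.
- Each later round contributes at most $w_i-u_i(\sigma)\le\eta$ in expectation, given the past.

So the expected average payoff of $i$ is at most $u_i(\sigma)+\eta+2L/T$. Following the plan earns $u_i(\sigma)$ in the limit, so the gain is at most $\eta$.

(b) Let $\sigma$ be the grid profile given by Theorem 2. The strategies it assigns to the neighbors of $i$ form one of the candidates $\alpha$ in (4). Hence

$$u_i(\sigma)\ \ge\ \max_b u_i(b,\sigma_{-i})-\gamma\ \ge\ w_i-\gamma\ >\ w_i-\eta .$$

The last statement follows from (a), (b), (2) and Lemma 1. □

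Part (a) corresponds to the whole of the argument in SSW, which begins with a returned profile. It uses neither Theorem 2 nor Nash's theorem. With $\eta=0$, it shows that any profile accepted by the uncorrected constraint is established as an *exact* equilibrium, however coarse the grid.

## 4. EXAMPLES

SSW write their unary constraint as $u_i(\sigma)>\nu_i'$ and describe $\nu_i'$ in two ways. In their Section 3.1 it is the discretized minmax payoff, our $w_i$. In the proof of their Theorem 11 it is $u_i(\delta_i',\alpha^i)$, where the defend strategy $\delta_i'$ is the grid strategy that maximizes $i$'s worst-case payoff.

Under either description, the strict inequality rejects every profile of a constant game. The following examples show that a weak inequality does not rescue the printed theorem.

**With the first threshold, nothing need be returned.** Take matching pennies with payoffs $\pm1$, and let $m$ be odd. A best response to a grid probability $p$ earns $|2p-1|\ge\tau$, so $w_1,w_2\ge\tau$. The two payoffs sum to zero, so no profile meets both thresholds. Some slack in (5) is therefore necessary.

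**With the second threshold, the output can be wrong.** Lemma 10 of SSW asserts that $u_i(\delta_i',\alpha^i)\ge w_i-\epsilon$. Whenever this holds, Theorem 3(a) covers every accepted profile. It can fail, because of the known gap between maxmin and minmax against independent opponents [2, 5, 13].

Take three mutually adjacent players. Players 2 and 3 have actions $0$ and $1$. Each of them receives $1$ if player 1 plays $0$, and receives $0$ otherwise, so $\nu_2'=\nu_3'=0$. Player 1 has actions $0$, $1$ and $s$. Action $s$ always pays $-2/5$. An action $b\in\{0,1\}$ pays $-1$ if both opponents also play $b$, and pays $0$ otherwise. Every mixture of $0$ and $1$ has worst-case payoff at most $-1/2$, so $\delta_1'=s$ and $\nu_1'=-2/5$.

Suppose the opponents play $0$ with probabilities $p$ and $q$. Since $pq\cdot(1-p)(1-q)\le1/16$, player 1 has a response worth at least $-1/4$. Thus $w_1-\nu_1'\ge3/20$ on every grid, which contradicts that lemma for small $\epsilon$.

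Now let $\tau\le1/15$ and choose a grid value $q\in[1/3,2/5)$. Let players 1 and 2 play $0$, and let player 3 play $0$ with probability $q$. The payoffs $(-q,1,1)$ exceed all three thresholds, so the algorithm can return this profile. Yet player 1 secures at least $-1/4$ in every round by best responding to the opponents' current mixed actions. It gains at least $1/12$, so no $\epsilon$-NE with $\epsilon<1/12$ has these payoffs.

## 5. CONCLUSION

Both guarantees rest on one rounding step and, for repeated games, one trigger strategy. Measuring enforceability against the punishment that the algorithm actually computes removes the need to estimate any minmax payoff. With the threshold $w_i-\epsilon$, the full conclusion of SSW's repeated-game theorem holds on every graph. The grid needs only $1/\tau>2(k-1)(d-1)/\epsilon$, where the original requirement was exponential in $k$.
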